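# Randomized Advantage Transformation on Markovian Data: The Exact Rate and the Price of Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Advantage Transformation (RAT) estimates natural policy gradients by regularized block Kaczmarz steps, but its guarantees require independent minibatches, which a trajectory does not supply. We remove this requirement. For any stationary Markov chain of minibatches with Poincaré constant $\delta$, reversible or not, and for any damping, we show that $j$ steps multiply the mean squared error by at most $2\sqrt p\,\rho^j$. Here $p$ is the number of parameters, $\mu$ is the usual Kaczmarz constant, and $\rho\le1-\delta\mu$ is the root of an explicit quadratic. The rate $\rho$ is exactly the worst case. The factor $\sqrt p$, which is absent under independence, is also necessary: for slowly mixing chains, our upper and lower bounds agree within a factor of 16. We also obtain a noise floor that depends on neither $\mu$ nor $\delta$, and a single-trajectory guarantee for discounted MDPs that needs no mixing assumption.

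## 1. Introduction

Natural policy gradients precondition the policy gradient by the inverse Fisher matrix, and can be computed by solving a least-squares problem (Kakade, 2001). RAT (Sun, 2026) approaches this problem one minibatch at a time. Its main theorem gives the mean-square contraction $(1-\mu)^j$, where $\mu$ is the smallest eigenvalue of the expected regularized projection. With noisy advantages, an error floor $\eta^2/\mu$ is added.

Both statements assume independent minibatches. Along a trajectory, the current error is correlated with the next minibatch and may be almost invisible to it, so the one-step contraction argument fails. The usual remedies are to take very small steps or to discard most of the data. Neither suits a method that takes nearly full projections onto every block.

In this work, we determine how fast the unmodified iteration converges on Markovian data. Our contributions are the following.

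- We prove linear convergence under a Poincaré inequality alone (Theorem 1). The result also contains the i.i.d. theorem of Sun (2026).
- We bound the effects of noise, incompatible advantages and drift (Theorems 2 and 3), and give a sample complexity for a single trajectory (Corollary 1).
- We show that the rate is exact (Theorem 4), that the prefactor has the right order (Theorem 5), and that the Poincaré constant is the right parameter for every finite chain (Theorem 6).

## 2. Related Work

**Kaczmarz methods with independent blocks.** The rate $1-\mu$ comes from the theory of block Kaczmarz and sketch-and-project methods (Needell & Tropp, 2014; Gower & Richtárik, 2015). Regularized blocks are analyzed by Goldshlager et al. (2025a,b) and Dereziński et al. (2025). Dereziński & Dong (2026) obtain last-iterate rates free of condition numbers. These analyses draw blocks independently.

**Learning from dependent data.** Guo (1994) proves exponential stability of products of random contractions under conditional excitation over time windows. Finite-time bounds for Markovian stochastic approximation typically require a step size that is small in terms of the mixing of the chain (Srikant & Ying, 2019; Durmus et al., 2021). For least squares, Bresler et al. (2020) show that the mixing time must multiply the condition number in the worst case. They match this up to logarithms by dropping data or running interleaved copies of SGD.

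**Spectral methods.** León & Perron (2004) showed that a two-state chain is extremal for scalar Hoeffding bounds, and Fan et al. (2018) treat general chains. Transfer operators on matrix-valued functions appear in Garg et al. (2018) and Neeman et al. (2024). Jeronimo et al. (2022) bound expected operator products along expander walks, which already yields a geometric rate under a two-sided spectral gap. We borrow the transfer operator and the two-state comparison from this literature. We also adapt the fact that the numerical radius of a nonnegative matrix is determined by its symmetric part (Goldberg et al., 1975).

**Position of this work.** To our knowledge, the exact mean-square rate under a one-sided gap and the necessity of the factor $\sqrt p$ are new. The one-sided gap matters for RAT. The two-sided gap of a chain of consecutive minibatches does not improve with the batch size, because adjacent minibatches contain adjacent samples. Its Poincaré constant does improve (Appendix D).

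## 3. Preliminaries

**Natural policy gradients.** Fix a policy $\pi$ with $p$ parameters, a discount factor $\gamma<1$, and the discounted state-action distribution $d_\pi$. Write $h(s,a)=\nabla_\theta\log\pi(a|s)$ for the score and $F=\mathbb E_{d_\pi}[hh^\top]$ for the Fisher matrix. A minibatch $\tau$ gives a score matrix $H_\tau\in\mathbb R^{B\times p}$.

**The RAT iteration.** Given a damping $\lambda>0$, a deterministic $g_0$ and advantage vectors $y_j$, RAT computes
$$g_j=g_{j-1}+S_{\tau_j}(y_j-H_{\tau_j}g_{j-1}),\qquad S_\tau=H_\tau^\top(\lambda I+H_\tau H_\tau^\top)^{-1}.$$
Set
$$P_\tau=S_\tau H_\tau,\qquad M_\tau=I-P_\tau,\qquad \Phi_{j,k}=M_{\tau_j}\cdots M_{\tau_{k+1}},\qquad \Phi_j=\Phi_{j,0},$$
with $\Phi_{j,j}=I$. We have $0\preceq P_\tau\prec I$. If $y_j=H_{\tau_j}g^*+\xi_j$, the error $e_j=g_j-g^*$ satisfies
$$e_j=\Phi_je_0+\sum_{k=1}^j\Phi_{j,k}S_{\tau_k}\xi_k.\tag{1}$$

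The advantages are *compatible* if all $\xi_j$ vanish. In that case $g^*$ is the undamped natural gradient. Sun (2026) takes $g^*$ to be the Tikhonov solution, which together with compatibility forces $g^*=0$. The proofs there work for any $g^*$, and we compare against that stronger reading.

## 4. Convergence of RAT on Markovian Data

We first define the rate, then treat compatible and noisy advantages, and finally specialize to a single trajectory. Proofs are in the appendix.

### 4.1 Assumptions and the Rate

**Assumption 1 (Poincaré inequality).** The sequence $(\tau_j)_{j\ge1}$ is a stationary Markov chain on a standard Borel space, with kernel $K$ and marginal $\nu$. For some $\delta\in(0,1]$ and all real $f\in L^2(\nu)$,
$$\tfrac12\mathbb E\big(f(\tau_2)-f(\tau_1)\big)^2\ge\delta\operatorname{Var}_\nu f.$$

Independent minibatches have $\delta=1$. Every finite irreducible chain, even a periodic one, has some $\delta>0$. The stronger *minorization* condition, $K(\tau,\cdot)\ge\delta\nu$ for all $\tau$, implies Assumption 1 with the same $\delta$.

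**Assumption 2 (Coverage).** We have $\mu:=\lambda_{\min}(\mathbb E_\nu P_\tau)>0$, and $P_\tau\preceq\beta I$ for some $\beta\le1$.

The first condition follows from the rank and coverage assumptions of Sun (2026, Lemma 1). The second always holds with $\beta=1$. If $\|h\|^2\le L$, it holds with $\beta=BL/(\lambda+BL)$. We take $\mu<\beta$, since otherwise $P_\tau=\beta I$ almost surely and the contraction is deterministic.

Define $\rho$ as the larger root of
$$(1-\rho)\big(\rho-(1-\delta)(1-\beta)^2\big)=\delta(2-\beta)\mu\,\rho.\tag{2}$$

**Lemma 1.** *We have $1-\delta<\rho<1$ and*
$$\Big(1-\frac\mu\beta\Big)\Lambda\le\frac1{1-\rho}\le\Lambda\le\frac1{\delta\mu},\qquad\text{where}\quad \Lambda=\frac1\mu\Big(\frac1{2-\beta}+\frac{\beta(1-\delta)}{\delta}\Big).$$

### 4.2 Compatible Advantages

**Theorem 1 (Linear convergence on Markovian data).** *Under Assumptions 1 and 2, $\mathbb E\|\Phi_j\|_F^2\le p\rho^j$ for all $j$. With compatible advantages,*
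$$\boxed{\ \mathbb E\|g_j-g^*\|^2\le\min\{1,\,2\sqrt p\,\rho^j\}\,\|g_0-g^*\|^2.\ }$$
*Under minorization, the factor $2\sqrt p$ can be replaced by $1$.*

For independent minibatches, the last statement gives $(1-(2-\beta)\mu)^j$, which contains Theorem 1 of Sun (2026). In general, the time scale is governed by $\Lambda\asymp\mu^{-1}(1+\beta/\delta)$. Dependence therefore costs only a constant in the exponent once the damping makes $\beta\le\delta$. The algorithm does not need to know $\delta$.

> **Intuition.** A chain can delay RAT in two ways. It can linger on minibatches that do not see the current error, and this determines $\rho$. It can also turn the scores slowly, so that the updates carry the error, with almost no loss, out of the direction about to be measured. Each such evasion uses up part of the parameter space. This produces the factor $\sqrt p$.

### 4.3 Noisy and Incompatible Advantages

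Call the noise *centered* if, given the whole minibatch sequence, the $\xi_j$ are independent, square integrable and of mean zero, with the law of $\xi_j$ depending only on $\tau_j$. Then (1) gives
$$\mathbb E\|e_j\|^2=\mathbb E\|\Phi_je_0\|^2+V_j,\qquad V_j=\sum_{k\le j}\mathbb E\|\Phi_{j,k}S_{\tau_k}\xi_k\|^2,$$
and Theorem 1 bounds the first term.

**Theorem 2 (Error floor).** *Let Assumptions 1 and 2 hold, with centered noise.*

*(a) If $\operatorname{Cov}(\xi_j|\tau_j)\preceq\sigma^2I$, then*
$$V_j\le\frac{p\sigma^2}{2\lambda}.$$
*If the covariance equals $\sigma^2I$, then also $V_j\ge\frac{1-\beta}{2-\beta}\,\frac{p\sigma^2}{\lambda}(1-\rho^j)$.*

*(b) Under minorization, $V_j\le\eta^2\big(\frac1\delta+\frac{\rho}{1-\rho}\big)$, where $\eta^2=\mathbb E\|S_{\tau_1}\xi_1\|^2$.*

At $\delta=1$, part (b) gives $\eta^2/((2-\beta)\mu)$, which contains Theorem 2 of Sun (2026). Part (a) can be smaller by an arbitrary factor even for independent data. For example, take $\lambda=B=1$, $p=2$, and the two coordinate rows with probabilities $1-\varepsilon$ and $\varepsilon\le\frac12$. Then $\eta^2/\mu=\sigma^2/(2\varepsilon)$, whereas (a) gives $\sigma^2$.

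Advantage errors may also be biased or correlated with later transitions. The next result allows both. It permits any reference vector, including the Tikhonov-regularized natural gradient.

**Theorem 3 (Arbitrary residuals and drift).** *Let Assumptions 1 and 2 hold. Suppose $y_j=H_{\tau_j}g_j^*+\xi_j$, where $g_0^*$ is deterministic, $\|\xi_j\|\le R$ and $\|g_j^*-g_{j-1}^*\|\le\Delta$. No independence is assumed. With $N=\lceil\log(4p)/(1-\rho)\rceil$,*
$$\big(\mathbb E\|g_j-g_j^*\|^2\big)^{1/2}\le(2\sqrt p\,\rho^j)^{1/2}\|g_0-g_0^*\|+R\sqrt{2N/\lambda}+2N\Delta.$$

### 4.4 A Single Trajectory

Run the policy, restarting from the initial distribution with probability $1-\gamma$ at each step. This chain has stationary law $d_\pi$. Start it from $d_\pi$ and cut the trajectory into consecutive minibatches of size $B$.

**Corollary 1 (Discounted MDPs).** *Suppose $\|h\|^2\le L$ and $F\succeq\omega I$ with $\omega>0$. For every such MDP and policy, every $B\ge1$ and every $\lambda>0$, compatible advantages give*
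$$\mathbb E\|e_j\|^2\le2\sqrt p\,e^{-jB/n_0}\|e_0\|^2,\qquad n_0=2B+\frac{2\lambda}{\omega}+\frac{12L}{(1-\gamma)\,\omega}.$$
*Noise as in Theorem 2(a) adds at most $p\sigma^2/(2\lambda)$.*

Here $jB$ is the number of transitions. The last term of $n_0$ is the horizon times the condition number, which is the form of the minimax rate of Bresler et al. (2020). RAT attains it without discarding data, even as $\lambda\to0$.

## 5. Worst-Case Instances

Throughout this section, $\lambda>0$ is arbitrary, the chains are finite, the advantages are compatible, and $\|e_0\|=1$.

### 5.1 The Rate

**Theorem 4 (The rate is exact).** *For all $p$, all $\delta\in(0,1]$ and all $0<\mu<\beta<1$, some instance satisfies minorization and Assumption 2, and has*
$$\mathbb E\|e_j\|^2\ge(1-\mu/\beta)\,\rho^j\qquad\text{for all }j.$$

### 5.2 The Dimension

**Theorem 5 (The factor $\sqrt p$ is necessary).** *Fix $p\ge2$, $\beta,q\in(0,1)$ and $t>0$, and put $j=\lceil t/(q\delta)\rceil$. For all small $\delta$ there are instances satisfying Assumptions 1 and 2 such that, as $\delta\to0$, we have $\mu\to q\beta$, $\rho^j\to e^{-t}$ and*
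$$\liminf_{\delta\to0}\mathbb E\|e_j\|^2\ge\frac{1-q}{2}\min\Big\{1,\Big(\frac{p+1}2\Big)^{(1-q)/2}e^{-t}\Big\}.$$
*For $q=1/p$ one can take $B=1$, and the right side is at least $\frac1{16}\min\{1,2\sqrt p\,e^{-t}\}$.*

Thus Theorem 1 is tight within a factor of 16 in every dimension and at every rescaled time $t$. Taking $q=\frac12$ and $t=\frac14\log\frac{p+1}2$ shows that no bound of the form $Ce^{-c(1-\rho)j}$ holds with absolute constants $C,c>0$. Minorization and the Poincaré inequality therefore have the same worst-case rate, but only the former gives a dimension-free bound at that rate.

Single-row instances arise from actual policies. Take actions $a=\pm1$ that do not affect transitions, and let $\pi(a|s)\propto\exp(a\,\theta^\top h(s))$. At $\theta=0$ the score is $a\,h(s)$, and its sign does not affect $P_\tau$.

### 5.3 Individual Chains

**Theorem 6 (The Poincaré constant is necessary).** *Take any finite irreducible stationary chain with at least two states. Let $\delta_*$ be the largest constant in its Poincaré inequality, and let $\varepsilon>0$. There are scores with $p=2$, $B=1$ and $\mu>0$, and a unit vector $e_0$, such that*
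$$\mathbb E\|e_j\|^2\ge\tfrac12\exp\big(-(2+\varepsilon)\delta_*\mu j\big)\qquad\text{for all }j.$$

Hence, on each chain with $\delta_*\le1$, the worst-case ratio of the decay exponent to $\mu$ lies between $\delta_*$ and $2\delta_*$.

## 6. Limitations and Conclusion

**Limitations.** Like the theorems of Sun (2026), ours concern the linear solver for a fixed policy. Theorem 3 lets the target move, but not the scores or the kernel. Shuffled reuse of a rollout is not analyzed. Theorem 5 is asymptotic in $\delta$, uses non-reversible chains, and matches the order $\sqrt p$ when $q\log p$ is bounded. We do not determine the optimal prefactor for reversible chains, and we report no experiments.

**Conclusion.** RAT converges linearly on Markovian minibatches at every damping level. Its exact worst-case rate is the larger root of (2), and dependence can delay convergence by a further number of steps of order $\log p/(1-\rho)$. The floor caused by centered noise has a bound that involves neither mixing nor conditioning.

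## Appendix A. Properties of the Rate

We use the abbreviations
$$\ell=1-\delta,\qquad b=(1-\beta)^2,\qquad q=\mu/\beta,\qquad m=1-q+qb=1-(2-\beta)\mu.$$

**Proof of Lemma 1.** Equation (2) says that $\chi(\rho)=0$ for the concave quadratic $\chi(x)=(1-x)(x-\ell b)-\delta(1-m)x$. We have $\chi(1)<0$ and $\chi(\ell)=\delta\ell(2-\beta)(\beta-\mu)$. Thus $\rho\in(\ell,1)$ if $\ell>0$. If $\ell=0$, then $\rho=m\in(0,1)$.

The function $\psi(x)=x/(\rho-\ell x)$ is increasing and convex on $[0,1]$. Clearing denominators shows that (2) is equivalent to
$$(1-q)\psi(1)+q\psi(b)=1/\delta.\tag{3}$$
Applying Jensen's inequality to (3), and separately dropping its second term, gives
$$m\le\rho,\qquad \rho-\ell\ge\delta(1-q).\tag{4}$$
Finally,
$$\frac1{1-\rho}=\frac{1-\ell b/\rho}{\delta(1-m)},\qquad \Lambda=\frac{1-\ell b}{\delta(1-m)}.$$
The first numerator is at most $1-\ell b$. It is at least
$$\rho-\ell b\ge\delta(1-q)+\ell(1-b)\ge(1-q)(1-\ell b).$$
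The bound $\Lambda\le1/(\delta\mu)$ follows from $\beta\le1$. ∎

## Appendix B. Proof of Linear Convergence

### B.1 The Transfer Operator

Work in the complex Hilbert space $L^2(\nu;\mathbb C^{p\times p})$, with $\langle X,Y\rangle=\mathbb E\operatorname{tr}(X^*Y)$. Identify matrices with constant functions. Define
$$(\mathcal DX)(\tau)=M_\tau^{1/2}X(\tau)M_\tau^{1/2},\qquad(\mathcal KX)(\tau)=\mathbb E[X(\tau_2)\mid\tau_1=\tau],\qquad\mathcal T=\mathcal{DKD}.$$
The operator $\mathcal D$ is self-adjoint, and $\mathcal D^2$ has spectrum in $[b,1]$.

Since $P_\tau^2\preceq\beta P_\tau$, we have $\mathbb EM_\tau^2\preceq mI$. Hence, for constant $W$,
$$\|\mathcal DW\|^2=\mathbb E\operatorname{tr}\big((M_\tau W)^*WM_\tau\big)\le\tfrac12\mathbb E\big(\|M_\tau W\|_F^2+\|WM_\tau\|_F^2\big)\le m\|W\|_F^2.\tag{5}$$

**Lemma 2.** *For every $X$, $\operatorname{Re}\langle X,\mathcal TX\rangle\le\rho\|X\|^2$.*

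*Proof.* Assumption 1 is equivalent to $\mathbb Ef(\tau_1)f(\tau_2)\le\ell\,\mathbb Ef^2+\delta(\mathbb Ef)^2$. Apply this to the real and imaginary parts of each entry of $Y=\mathcal DX$:
$$\operatorname{Re}\langle X,\mathcal TX\rangle\le\ell\|Y\|^2+\delta\|\mathbb EY\|_F^2.\tag{6}$$

Let $W$ be constant with $\|W\|_F=1$. By (5), the spectral measure of $\mathcal D^2$ at $W$ is a probability measure on $[b,1]$ with mean at most $m$. Bounding the increasing convex function $\psi$ by its chord and using (3), we get $\langle W,\psi(\mathcal D^2)W\rangle\le1/\delta$.

The operator $\mathcal R=\rho-\ell\mathcal D^2$ is positive and invertible, and it commutes with $\mathcal D$. By Cauchy–Schwarz,
$$|\langle W,Y\rangle|^2\le\|\mathcal R^{-1/2}\mathcal DW\|^2\,\|\mathcal R^{1/2}X\|^2\le\delta^{-1}\big(\rho\|X\|^2-\ell\|Y\|^2\big).$$
The supremum of the left side over $W$ is $\|\mathbb EY\|_F^2$. Substituting into (6) proves the claim. ∎

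Because $\mathcal T$ need not be self-adjoint, Lemma 2 alone does not control its powers. We pass to the numerical radius $w(\mathcal T)=\sup_{\|X\|=1}|\langle X,\mathcal TX\rangle|$.

**Lemma 3.** *We have $w(\mathcal T)\le\rho$.*

*Proof.* Put $X_i=X(\tau_i)$ and $C=M_{\tau_1}^{1/2}M_{\tau_2}^{1/2}$, so that $\langle X,\mathcal TX\rangle=\mathbb E\operatorname{tr}(X_1^*CX_2C^*)$. Write $|X|=(X^*X)^{1/2}$. A singular value decomposition gives $X_i=U_iV_i^*$ with $U_iU_i^*=|X_i^*|$ and $V_iV_i^*=|X_i|$. Pointwise,
$$\begin{aligned}|\operatorname{tr}(X_1^*CX_2C^*)|&=\big|\operatorname{tr}\big((U_1^*CU_2)(V_1^*CV_2)^*\big)\big|\\&\le\tfrac12\|U_1^*CU_2\|_F^2+\tfrac12\|V_1^*CV_2\|_F^2\\&=\tfrac12\operatorname{tr}\big(|X_1^*|\,C\,|X_2^*|\,C^*\big)+\tfrac12\operatorname{tr}\big(|X_1|\,C\,|X_2|\,C^*\big).\end{aligned}$$
Take expectations and apply Lemma 2 to $|X^*|$ and $|X|$, both of which have norm $\|X\|$. ∎

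We use two classical facts about a bounded operator $\mathcal U$ on a complex Hilbert space. The first is $\|\mathcal U\|\le2w(\mathcal U)$. The second is Berger's power inequality $w(\mathcal U^k)\le w(\mathcal U)^k$ (see Pearcy, 1966).

**Proof of Theorem 1 under Assumption 1.** The case $j=0$ is trivial. For $j\ge1$ and real symmetric $W$, the Markov property gives
$$\mathbb E\operatorname{tr}(W\Phi_j^\top\Phi_j)=\langle W,\mathcal D^2(\mathcal K\mathcal D^2)^{j-1}I\rangle=\langle\mathcal DW,\mathcal T^{j-1}\mathcal DI\rangle.$$
For $W=I$, Lemma 3, (4) and (5) bound this by $\rho^{j-1}\|\mathcal DI\|^2\le p\rho^j$. For $W=e_0e_0^\top$, they bound it by
$$2\rho^{j-1}\|\mathcal DW\|\,\|\mathcal DI\|\le2\sqrt p\,\rho^j\|e_0\|^2.$$
The bound $\|e_0\|^2$ holds because $\Phi_j$ is a contraction. ∎

### B.2 Minorization

**Lemma 4.** *Let $P_1,\dots,P_n$ be arbitrarily dependent random matrices with $0\preceq P_i\preceq\beta I$ and $\mathbb EP_i\succeq\mu I$. For every fixed unit vector $v$,*
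$$\mathbb E\|(I-P_n)\cdots(I-P_1)v\|^2\le1-q+qb^n.$$

*Proof.* Let $v_0=v$, $v_i=(I-P_i)v_{i-1}$ and $r_i=(\mathbb E\|P_i^{1/2}v_{i-1}\|^2)^{1/2}$. We have $v=v_{i-1}+\sum_{k<i}P_kv_{k-1}$ and $\|P_i^{1/2}P_k^{1/2}\|\le\beta$. Minkowski's inequality gives
$$\sqrt\mu\le(\mathbb E\|P_i^{1/2}v\|^2)^{1/2}\le r_i+\beta\sum_{k<i}r_k.$$
The partial sums $s_i=\sum_{k\le i}r_k$ therefore satisfy $s_i\ge\sqrt\mu+(1-\beta)s_{i-1}$. By induction, $s_i\ge\sum_{k\le i}c_k$, where $c_k=\sqrt\mu(1-\beta)^{k-1}$.

The $c_k$ are nonnegative and nonincreasing, so summation by parts gives $\sum_{k\le n}c_k(r_k-c_k)\ge0$. Hence $\sum r_k^2\ge\sum c_k^2$. Since $(I-P_i)^2\preceq I-(2-\beta)P_i$,
$$1-\mathbb E\|v_n\|^2\ge(2-\beta)\sum_{k\le n}r_k^2\ge(2-\beta)\mu\,\frac{1-b^n}{1-b}=q(1-b^n).\qquad∎$$

**Proof of Theorem 1 under minorization.** We use the splitting construction (Athreya & Ney, 1978). Write $K=\delta\nu+\ell K'$, where $K'$ preserves $\nu$. Each transition regenerates from $\nu$ with probability $\delta$ and otherwise follows $K'$.

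The regenerations cut $\{1,\dots,j\}$ into segments of lengths $n_1,n_2,\dots$. Given these lengths, the segments are independent and every minibatch has law $\nu$. Applying Lemma 4 to successive segments gives
$$\mathbb E\|\Phi_je_0\|^2\le z_j\|e_0\|^2,\qquad z_j=\mathbb E\prod_i(1-q+qb^{n_i}).$$

Let $(Z_k)$ be the stationary chain on $\{1,b\}$ with marginal $(1-q,q)$ that is redrawn with probability $\delta$ and otherwise stays put. Then $z_j=\mathbb E[Z_1\cdots Z_j]$. This equals $\mathbb E\|\Phi_j\|_F^2$ for a chain with $p=1$, $P\in\{0,\beta\}$ and the same $\delta,\mu,\beta$. Section B.1 uses only Assumptions 1 and 2, so it gives $z_j\le\rho^j$. ∎

## Appendix C. Proofs of the Error Floors

We use a telescoping identity in the spirit of energy conservation for adaptive filters (Shin & Sayed, 2004). A singular value decomposition gives $S_\tau S_\tau^\top=\lambda^{-1}P_\tau(I-P_\tau)$. Also $I-M_\tau^2=P_\tau(2I-P_\tau)$, and
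$$\sum_{k=1}^j\Phi_{j,k}(I-M_{\tau_k}^2)\Phi_{j,k}^\top=I-\Phi_j\Phi_j^\top.$$
On $[0,\beta]$, the ratio $(1-x)/(2-x)$ lies between $(1-\beta)/(2-\beta)$ and $1/2$. Therefore, on every sample path,
$$\frac{1-\beta}{(2-\beta)\lambda}(I-\Phi_j\Phi_j^\top)\preceq\sum_{k=1}^j\Phi_{j,k}S_{\tau_k}S_{\tau_k}^\top\Phi_{j,k}^\top\preceq\frac1{2\lambda}I.\tag{7}$$

**Proof of Theorem 2.** For (a), condition on the minibatches and take traces in (7). The lower bound also uses $\mathbb E\|\Phi_j\|_F^2\le p\rho^j$.

For (b), let $k+G$ be the first regeneration after time $k$. The variable $G\ge1$ is geometric with mean $1/\delta$ and is independent of $(\tau_k,\xi_k)$. The factors before time $k+G$ are contractions. From that time on, the chain is stationary and independent of the past. Theorem 1 gives
$$\mathbb E\|\Phi_{j,k}S_{\tau_k}\xi_k\|^2\le\eta^2\,\mathbb E\rho^{\max\{j-k-G+1,\,0\}}.$$
Summing over $j-k\ge0$ gives $\eta^2(\mathbb EG+\rho/(1-\rho))$. ∎

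**Proof of Theorem 3.** With $e_j=g_j-g_j^*$,
$$e_j=\Phi_je_0+\sum_{k=1}^j\Phi_{j,k}\big(S_{\tau_k}\xi_k-M_{\tau_k}(g_k^*-g_{k-1}^*)\big).$$
Split the sum into windows $j-(i+1)N<k\le j-iN$, for $i\ge0$. A nonempty window contributes $\Phi_{j,j-iN}v_i$ for some random vector $v_i$.

By (7), the block row matrix $[\Phi_{j-iN,k}S_{\tau_k}]_k$ has norm at most $(2\lambda)^{-1/2}$. Hence, on every path,
$$\|v_i\|\le R\sqrt{N/(2\lambda)}+N\Delta.$$
For $i\ge1$, stationarity and Theorem 1 give $\mathbb E\|\Phi_{j,j-iN}\|^2\le p(4p)^{-i}\le4^{-i}$. The bound $4^{-i}$ also holds for $i=0$. Minkowski's inequality and $\sum_{i\ge0}2^{-i}=2$ complete the proof. ∎

## Appendix D. Proof of the Single-Trajectory Bound

Put $T=1/(1-\gamma)$ and $r=\sqrt\gamma$. Let $(x_i)$ be the state-action chain.

**Correlations.** The kernel of this chain is $K_0=\gamma Q+(1-\gamma)\nu_0$. Here $Q$ is the on-policy kernel and $\nu_0$ is the initial state-action law. Stationarity gives $\gamma\,d_\pi Q\le d_\pi$. For mean-zero $f\in L^2(d_\pi)$,
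$$\|K_0f\|^2=\gamma^2\operatorname{Var}(Qf)\le\gamma^2(d_\pi Q)(f^2)\le\gamma\|f\|^2.$$
Thus functions of states $k$ steps apart have correlation at most $r^k$.

**The Poincaré constant.** For a mean-zero function $\phi$ of a minibatch, set
$$u(x_1)=\mathbb E[\phi(\tau_1)|x_1],\qquad v(x_B)=\mathbb E[\phi(\tau_1)|x_B],\qquad \Sigma=\|u\|^2+\|v\|^2.$$
Then
$$\Sigma=\mathbb E\big[\phi(\tau_1)(u(x_1)+v(x_B))\big]\le\|\phi\|\sqrt{(1+r^{B-1})\Sigma},$$
so $\Sigma\le(1+r^{B-1})\|\phi\|^2$. By the Markov property,
$$\mathbb E\phi(\tau_1)\phi(\tau_2)=\mathbb E\,v(x_B)u(x_{B+1})\le\frac r2\Sigma\le\frac{1+r^B}2\|\phi\|^2.$$
Assumption 1 therefore holds with $\delta=(1-r^B)/2$. Since $r^B\le e^{-B/(2T)}\le(1+B/(2T))^{-1}$, we obtain $1/\delta\le2+4T/B$.

**Coverage.** Let $G=H_\tau^\top H_\tau$, so that $\mathbb EG=BF$ and $P_\tau=G(\lambda I+G)^{-1}$. Apply the correlation bound to each coordinate of $hh^\top z$, and use $(1+r)/(1-r)\le4T$. This gives
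$$\mathbb E\|Gz\|^2\le B^2\|Fz\|^2+4TBL\,z^\top Fz.$$
Expanding $\|P_\tau^{1/2}(v-(\lambda I+G)z)\|^2\ge0$, for any vectors $v$ and $z$, gives
$$v^\top P_\tau v\ge2z^\top Gv-\lambda z^\top Gz-\|Gz\|^2.$$
Take expectations with $z=(cI+BF)^{-1}v$ and $c=\lambda+4TL$. We obtain $\mathbb EP_\tau\succeq BF(cI+BF)^{-1}$, and hence $B/\mu\le B+c/\omega$.

**Conclusion.** Take $\beta=BL/(\lambda+BL)$. From $P_\tau\succeq G/(\lambda+BL)$ we get $\beta/\mu\le L/\omega$. Therefore
$$B\Lambda\le\frac B\mu\Big(1+\beta\Big(1+\frac{4T}B\Big)\Big)\le\frac{2B}\mu+\frac{4TL}\omega\le n_0.$$
Lemma 1 gives $\rho\le e^{-1/\Lambda}$. In the deterministic case $\mu=\beta$, the factor $(1-\beta)^2$ obeys the same bound. Theorem 1 and (7) now give Corollary 1. ∎

## Appendix E. Proofs of the Lower Bounds

For a subspace $V$ with orthogonal projector $\Pi_V$, choose rows that form an orthonormal basis of $V^\perp$. Scale them by $\sqrt{\lambda\beta/(1-\beta)}$ and pad with zero rows if needed. This *block of $V$* has $P=\beta(I-\Pi_V)$.

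### E.1 Proof of Theorem 4

Use the chain $(Z_k)$ of Section B.2. Assign the block of $\mathbb R^p$ to state $1$ and the block of $\{0\}$ to state $b$. Then $\mathbb EP_\tau=\mu I$ and $\|e_j\|^2=Z_1\cdots Z_j$.

Let $\varphi(x)=\delta/(\rho-\ell x)$. By (3), $\mathbb E[Z_1\varphi(Z_1)]=1$, so
$$\mathbb E[Z_{k+1}\varphi(Z_{k+1})\mid Z_k]=\ell Z_k\varphi(Z_k)+\delta=\rho\,\varphi(Z_k).$$
It follows that $\mathbb E[Z_1\cdots Z_j\varphi(Z_j)]=\rho^{j-1}$ for $j\ge1$. By (4), $\varphi\le1/(1-q)$, which proves the claim. ∎

### E.2 Proof of Theorem 5

In this section $q$ is the number fixed in the theorem, and $u_1,\dots,u_p$ is the standard basis. For $J\subseteq\{1,\dots,p\}$, list its complement as $c_1(J)<\dots<c_d(J)$, where $d=p-|J|$. Define
$$U_J=\sum_{k\le d}u_{c_k(J)}u_k^\top.$$
This map shifts coordinates upward so as to vacate $J$.

Slowly turning projections transport a vector with little loss. This device is classical (Aharonov & Vardi, 1980) and also appears in lower bounds for continual learning (Evron et al., 2022). We use it to implement $U_J$.

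**Lemma 5.** *For every $\varepsilon>0$ there is an $n$ with the following property. Each $J$ has subspaces $V_{J,1},\dots,V_{J,n}$ of codimension $|J|$, ending with $V_{J,n}=\operatorname{span}\{u_k:k\notin J\}$, whose blocks satisfy*
$$\big\|M_{J,n}^{\,s}\,M_{J,n}\cdots M_{J,1}-U_J\big\|\le\varepsilon\qquad\text{for all integers }s\ge0.$$

*Proof.* Let $W$ be a coordinate subspace orthogonal to $u_k$ and $u_{k+1}$. Project successively onto
$$W\oplus\operatorname{span}\Big\{\cos\frac{i\pi}{2D}\,u_k+\sin\frac{i\pi}{2D}\,u_{k+1}\Big\},\qquad i=0,\dots,D.$$
The product is $\Pi_W+\cos^D(\pi/(2D))\,u_{k+1}u_k^\top$. It tends to $\Pi_W+u_{k+1}u_k^\top$ as $D\to\infty$.

Start by projecting onto $\operatorname{span}\{u_1,\dots,u_d\}$. For $k=d,d-1,\dots,1$, use these moves to carry $u_k$ to $u_{c_k(J)}$, one coordinate at a time. Each destination is vacant. The resulting product tends to $U_J$, and the last subspace is the required one.

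Powers of $I-\beta(I-\Pi_V)$ converge to $\Pi_V$. Repeating each block sufficiently often therefore makes the total error at most $\varepsilon$. The last factor is a contraction that fixes the range of $U_J$, so further repetitions of it cannot increase the error. Such repetitions also give all lists a common length. ∎

**The chain.** Let the random set $J$ contain each coordinate independently with probability $q$, and take $B=p$. If $q=1/p$, let $J$ instead be a uniform singleton and take $B=1$. In both cases $\mathbb P(k\in J)=q$ for every $k$.

Choose $\kappa\in(0,1]$ so that
$$\kappa t=\min\Big\{t,\ \frac{1-q}2\log\frac{p+1}2\Big\}.$$
Put $\alpha=2\kappa\delta$ and $\alpha'=(1-\kappa)\delta$. As $\delta\to0$, let $\varepsilon\to0$ slowly enough that the length $n$ in Lemma 5 satisfies $n\delta\to0$.

The states are pairs $(J,i)$ with $1\le i\le n$, and state $(J,i)$ carries the block of $V_{J,i}$. Each transition is one of three moves:

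- with probability $\alpha$, *restart* at $(J',1)$ with a fresh set $J'$;
- with probability $\alpha'$, *refresh* by drawing a new state from $\nu$;
- otherwise, *advance* to $(J,\min\{i+1,n\})$.

Under $\nu$, the set $J$ is independent of $i=\min\{G,n\}$, where $G\ge1$ is geometric with parameter $\alpha/(1-\alpha')$. A transition conditioned not to refresh preserves $\nu$, so $\nu$ is stationary.

**The parameters.** After a restart, the new state is independent of the old one, so the mean squared increment of $f$ is at least $\operatorname{Var}_\nu f$. After a refresh, it equals $2\operatorname{Var}_\nu f$. Assumption 1 therefore holds with $\alpha/2+\alpha'=\delta$.

The terminal states give $\mu\ge\nu(i=n)\,q\beta=(1-O(n\delta))q\beta$, and taking traces gives $\mu\le q\beta$. So $\mu\to q\beta$. Since $\rho\to1$, equation (2) gives $(1-\rho)/\delta\to q$. Hence $\rho^j\to e^{-t}$.

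**Following the error.** Take $e_0=u_1$. Let $N$ and $N'$ count the restarts and refreshes among the first $j-1$ transitions. Both have bounded means as $\delta\to0$.

Call the path *regular* if the initial state and all refreshed states have $i=n$, and every restart reaches $i=n$ without interruption by time $j$. A union bound shows that regularity fails with probability $O(n\delta)$.

Define a position $k$, initially $1$. At a restart with set $J$, replace $k$ by $c_k(J)$ if $k\le p-|J|$, and by $p+1$ otherwise. Let $k_*$ be the final position. Let $\mathcal E$ be the event that, initially and at every refresh, the drawn set avoids $\min\{k,p\}$.

Suppose the path is regular, $\mathcal E$ holds, and $k_*\le p$. The initial stretch and the stretches following refreshes fix the current vector $u_k$. Each stretch following a restart applies $U_J$ up to error $\varepsilon$. All factors are contractions, so $\|e_j-u_{k_*}\|\le N\varepsilon$. In particular,
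$$\|e_j\|^2\ge1-2N\varepsilon.$$

**Survival probability.** Given the move types and the restart sets, $\mathcal E$ has probability $(1-q)^{1+N'}$.

A restart multiplies the expected position by at most $1/(1-q)$. For independent coordinates, the new position is dominated by a sum of $k$ geometric variables of mean $1/(1-q)$. For singletons, its mean is at most $k(1+1/p)$. Markov's inequality therefore gives
$$\mathbb P(k_*=p+1\mid\text{move types})\le\frac{(1-q)^{-N}}{p+1}.$$

Combining these estimates,
$$\begin{aligned}\mathbb E\|e_j\|^2&\ge(1-q)\,\mathbb E\Big[(1-q)^{N'}-\frac{(1-q)^{N'-N}}{p+1}\Big]-o(1)\\&=(1-q)\Big[(1-q\alpha')^{j-1}-\frac1{p+1}\Big(1-q\alpha'+\frac{q\alpha}{1-q}\Big)^{j-1}\Big]-o(1)\\&\longrightarrow(1-q)\,e^{-(1-\kappa)t}\Big(1-\frac{e^{2\kappa t/(1-q)}}{p+1}\Big).\end{aligned}$$
By the choice of $\kappa$, the last factor is at least $\frac12$, and
$$e^{-(1-\kappa)t}=\min\Big\{1,\Big(\frac{p+1}2\Big)^{(1-q)/2}e^{-t}\Big\}.$$
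This proves the main inequality.

For $q=1/p$, we have $(1-q)/2\ge\frac14$. Since $(p+1)/2\le e^{p/2}$,
$$\Big(\frac{p+1}2\Big)^{(1-1/p)/2}\ge e^{-1/4}\sqrt{p/2}\ge\frac{\sqrt p}2.$$
These two bounds give the constant $1/16$. ∎

### E.3 Proof of Theorem 6

Choose $\phi$ with $\mathbb E\phi=0$, $\mathbb E\phi^2=1$ and $\mathbb E(\phi(\tau_2)-\phi(\tau_1))^2=2\delta_*$. For small $s>0$, set $\beta=1-s$. Give state $\tau$ the block of the line in $\mathbb R^2$ at angle $s\phi(\tau)$. All implied constants below depend only on $\phi$.

The matrix $\mathbb EP_\tau/\beta$ has diagonal entries $s^2+O(s^4)$ and $1-O(s^2)$, and off-diagonal entries $O(s^3)$. Hence $\mu=s^2(1+O(s))$.

Take $e_0=(1,0)^\top$. Write $\vartheta_j=s\phi(\tau_j)$, and let $\zeta_j$ be the polar angle of $e_j$. A step preserves the component along the current line and multiplies the normal component by $s$. Thus $\zeta_j$ lies between $\zeta_{j-1}$ and $\vartheta_j$, so all angles are $O(s)$ uniformly in $j$. Moreover,
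$$\tan(\zeta_j-\vartheta_j)=s\tan(\zeta_{j-1}-\vartheta_j)=O(s^2),\qquad\|e_j\|^2\ge\cos^2(\zeta_{j-1}-\vartheta_j)\,\|e_{j-1}\|^2.$$

For $j\ge2$, it follows that $\zeta_{j-1}-\vartheta_j=s(\phi(\tau_{j-1})-\phi(\tau_j))+O(s^2)$. Taking logarithms and summing,
$$\mathbb E\log\|e_j\|^2\ge-O(s^2)-j\big(2\delta_*s^2+O(s^3)\big).$$
Jensen's inequality gives the theorem for sufficiently small $s$. ∎
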